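# Probe, Certify, Advance: The Price of Gradient Caps in Stochastic Optimization under Generalized Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic convex optimization under $(L_0,L_1)$-smoothness by methods that, with high probability, never query a point whose gradient norm exceeds a cap $\Gamma$. The oracle returns only gradients, with fresh norm-sub-Gaussian noise of scale $\sigma$. The starting point has gradient norm at most $G<\Gamma$ and lies within distance $R$ of a minimizer. For $G$ comparable to $\Gamma$, and for nontrivial distances and accuracies, we show that the dimension-free oracle complexity is, up to logarithmic factors,

$$\Big(L_1+\frac{L_0}{\Gamma}\Big)R\,\Big(1+\frac{\sigma^2}{\Gamma^2-G^2}\Big)+\sqrt{\frac{L_0R^2}{\varepsilon}}+\frac{\sigma^2R^2}{\varepsilon^2}.$$

The first term is forced by explicit functions of two variables. It shows that the statistical burn-in $L_1R\,\sigma^2L_1^2/L_0^2$ of the certified method ARC-SG is necessary under that method's cap, although unrestricted methods avoid it. The matching method removes the other powers of $1+L_1R$ from the convex guarantee of ARC-SG. Its analysis rests on a stability inequality for inexact gradient descent, in which errors enter the squared gradient norm in squares and with harmonic weights.

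## 1 Introduction

Our subject is the problem

$$\min_{x\in\mathbb R^d} f(x),$$

where $f$ is convex, its gradients are observed with noise, and its curvature at $x$ is at most of order $L_0+L_1\|\nabla f(x)\|$ (Zhang et al., 2020). In this model a bound on the gradient is also a bound on the curvature. It is therefore natural to ask a method to keep all its queries in a region of bounded gradients.

Dvinskikh et al. (2026) make this property the central feature of their method ARC-SG. Once the gradient has reached the critical scale $L_0/L_1$, every later query has gradient norm $O(L_0/L_1)$. Write

$$q=L_1R,\qquad A=\frac{L_0R^2}{\varepsilon},\qquad V=\frac{\sigma^2R^2}{\varepsilon^2},\qquad S=\frac{\sigma^2L_1^2}{L_0^2}.$$

For $q\ge1$, ARC-SG uses $\widetilde O(q+q^{1/2}\sqrt A+q^3V+qS+q^3S)$ oracle calls. Its authors ask, in their Open Problem 1, whether a bound $\widetilde O(\Phi(q)+\sqrt A+V)$ is possible, and whether there are stochastic lower bounds that grow with $q$.

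For unrestricted methods this has since been settled. Rudomanov et al. (2026a, 2026b) prove that, given only the distance bound, the optimal complexity at constant confidence is $\Theta(1+q+\sqrt A+V)$. El Bakkali El Kadi and Gorbunov (2026) treat heavy tails. Tyurin et al. (2026) obtain a $q^{2/3}$ dependence up to logarithms of the problem data. In the optimal unrestricted bound, noise and $q$ do not interact.

We ask what remains if the cap on the queries is kept. Table 1 gives the answer at the critical scale: the product $qS$ is necessary, and the factors $q^{1/2}$ and $q^3$ are not.

| Result | Queries capped at $17L_0/L_1$ | Oracle calls |
|---|---|---|
| Rudomanov et al. (2026b) | not required | $O(q+\sqrt A+V)$ |
| ARC-SG (Dvinskikh et al., 2026) | yes | $\widetilde O(q+q^{1/2}\sqrt A+q^3V+q^3S)$ |
| **Theorem 1** | yes | $\Omega(q+qS)$ |
| **Theorem 2** | yes | $\widetilde O(q+qS+\sqrt A+V)$ |

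*Table 1. Convex objectives with $\|\nabla f(x^0)\|\le L_0/L_1$, $q\ge209$, $\varepsilon\le L_0R/(8L_1)$ and a fixed failure probability $\alpha\le1/32$.*

Safe optimization with separately observed constraints has its own literature (Sui et al., 2015; Usmanova et al., 2024). Here the safe set is determined by the objective and need not be convex.

Several of our tools are established. The lower bound uses a stopped change of measure (see Kaufmann et al., 2016). Its one-dimensional part resembles the cell-by-cell arguments for monotone bandits and markdown pricing (Chen, 2021; Jia et al., 2021). The method is an inexact accelerated proximal-point scheme (Güler, 1992; Lin et al., 2015; Kulunchakov and Mairal, 2019), and its two-phase layout follows ARC-SG. The proof of the stability inequality combines smooth convex interpolation (Taylor et al., 2017) with suffix averages, as used for function values by Shamir and Zhang (2013).

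**Contributions.**

- We prove a lower bound for all randomized capped methods. Each short stretch of travel costs order $\sigma^2/(\Gamma^2-G^2)$ samples, because of barriers that meet the path at a small angle.
- We prove an inexact version of gradient-norm monotonicity. With step errors of size $v$, the squared gradient norm grows by $O(v^2\log T)$ in $T$ steps. The cap bookkeeping of ARC-SG adds such errors linearly.
- We give an accelerated capped method that matches the lower bounds up to logarithmic factors, in the range stated in Corollary 1.

## 2 Preliminaries

Norms are Euclidean, $x^0=0$, and $1/L_1=\infty$ when $L_1=0$. The letters $c,C$ denote positive absolute constants. The first three assumptions are those of Dvinskikh et al. (2026).

**Assumption 1 (Convexity).** The function $f$ is convex and differentiable, and has a minimizer $x^\star$ with $\|x^\star\|\le R$. We write $f^\star=f(x^\star)$.

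**Assumption 2 (Generalized smoothness).** For some $L_0>0$ and $L_1\ge0$, whenever $\|y-x\|\le1/L_1$,

$$\|\nabla f(y)-\nabla f(x)\|\le(L_0+L_1\|\nabla f(x)\|)\,\|y-x\|.$$

**Assumption 3 (Oracle).** A call at $x$ returns $\nabla f(x)+\zeta$. Given the past, $\mathbb E\zeta=0$ and $\mathbb E\exp(\|\zeta\|^2/\sigma^2)\le e$. For $\sigma=0$ the oracle is exact.

**Assumption 4 (Initial gradient).** $\|\nabla f(x^0)\|\le G$, where $0<G<\Gamma$.

**Definition 1 (Capped method).** A run *succeeds* if every query $x$ has $\|\nabla f(x)\|\le\Gamma$ and the output has gap at most $\varepsilon$. A randomized method that knows the parameters is *capped* if it succeeds with probability at least $1-\alpha$ whenever Assumptions 1–4 hold. We let $N^\star$ be the least $N$ such that, in every dimension, some capped method makes at most $N$ calls.

Two lengths govern the problem:

$$r=\frac1{L_1}\ln\Big(1+\frac{L_1\Gamma}{L_0}\Big),\qquad r_0=\frac{\Gamma}{L_0+L_1\Gamma}.$$

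Both equal $\Gamma/L_0$ at $L_1=0$. In general,

$$r_0\le r\le r_0\big(1+\ln(1+L_1\Gamma/L_0)\big).\tag{1}$$

We put $Q=1+R/r_0=1+(L_1+L_0/\Gamma)R$. The next two lemmas are proved in Appendix A.

**Reduction to ordinary smoothness.** Below a cap, $f$ agrees with its Lipschitz (Pasch–Hausdorff) envelope, which is globally smooth.

**Lemma 1 (Truncation).** Under Assumptions 1–2, let $\gamma>0$ and $F(x)=\min_y\{f(y)+\gamma\|x-y\|\}$. Then $F$ is convex and $(L_0+L_1\gamma)$-smooth, and $f^\star\le F\le f$. If $\|\nabla f(x)\|\le\gamma$ or $\|\nabla F(x)\|<\gamma$, then $F(x)=f(x)$ and $\nabla F(x)=\nabla f(x)$.

**Stability of the gradient norm.** Exact gradient steps and exact proximal steps never increase the gradient norm. The following bound allows arbitrary errors.

**Lemma 2 (Stability).** Let $F$ be convex, $L$-smooth and bounded below, and let $x_{t+1}=x_t-(\nabla F(x_t)+e_t)/L$. For every $T\ge1$,

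$$\|\nabla F(x_T)\|^2\le\min\Big\{\|\nabla F(x_0)\|^2,\ \frac{2L(F(x_0)-\inf F)}{T}\Big\}+\sum_{k=1}^T\frac{\|e_{T-k}\|^2}{2k-1}.\tag{2}$$

**Batches.** We use a dimension-free inequality of Juditsky and Nemirovski (2008). Let $\xi_i$ be martingale differences in a Euclidean space with $\mathbb E[\exp(\|\xi_i\|^2/\sigma_i^2)\mid\text{past}]\le e$, for deterministic $\sigma_i$. Then, for $a\ge0$,

$$\mathbb P\Big(\Big\|\sum_i\xi_i\Big\|>\sqrt2\,(1+a)\Big(\sum_i\sigma_i^2\Big)^{1/2}\Big)\le e^{-a^2/3}.\tag{3}$$

Integrating this tail shows that the mean of $b$ calls satisfies Assumption 3 with scale $\varsigma=c_b\sigma/\sqrt b$, for an absolute constant $c_b$. Define

$$b(s,T,\beta)=\max\big\{1,\ \lceil2c_b^2\sigma^2s^{-2}\ln(eT/\beta)\rceil\big\}.$$

With probability at least $1-\beta$, the errors $\zeta_0,\dots,\zeta_{T-1}$ of $T$ such batches satisfy

$$\sum_{k=1}^t\frac{\|\zeta_{t-k}\|^2}{2k-1}\le s^2\qquad\text{for all }t\le T.\tag{4}$$

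Indeed, Jensen's inequality gives $\mathbb E[\exp(a\|\zeta_t\|^2/\varsigma^2)\mid\text{past}]\le e^a$ for $a\in[0,1]$. Markov's inequality and a union bound then bound every sum by $\varsigma^2(1+\ln T+\ln(T/\beta))\le s^2$. Note that (4) implies $\|\zeta_t\|\le s$ for all $t$.

## 3 The Tethered Method

Phase I lowers the gradient by batched descent. Phase II continues the same trajectory and adds a weak spring that pulls it toward an anchor. Only the anchors are accelerated, and they are never queried directly. Lemma 2 can therefore treat the spring force as one more error.

If $\varepsilon\ge GR$, we return $x^0$. Otherwise we replace $L_1$ by $\max\{L_1,1/R\}$ and keep the original $Q$. This preserves Assumption 2 and the bound $(L_1+L_0/\Gamma)R\le Q$. Set

$$\ell=64+4\ln\frac{Q\Gamma R}{\varepsilon},\qquad \Gamma'=\min\Big\{\Gamma,\ \sigma+\frac{L_0}{L_1}+\frac\varepsilon R\Big\},\qquad L=L_0+L_1\Gamma',$$

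$$v=\min\Big\{\frac{\Gamma'}{17\ell},\ \sqrt{L\varepsilon}\Big\},\qquad J=\Big\lceil\log_2\frac\Gamma v\Big\rceil.$$

**Phase I: creating slack.** For $j=0,\dots,J-1$:

1. Put $\Gamma_j=2^{-j}\Gamma$, $M_j=L_0+L_1\Gamma_j$ and $T_j=\lceil128M_jR/\Gamma_j\rceil$.
2. If $j=0$, put $s_j=\sqrt{\Gamma^2-G^2}/300$ and $\beta_j=\alpha/4$. Otherwise put $s_j=\Gamma_j/(300J)$ and $\beta_j=\alpha/(4J)$.
3. Take $T_j$ steps $x\leftarrow x-\hat g/M_j$, where $\hat g$ averages $b(s_j,T_j,\beta_j)$ calls at $x$.

Call the last point $x^{\rm I}$, and return it if $\varepsilon\ge4vR$.

**Phase II: accelerated anchors.** Let $Z$ be the ball of radius $2R$ about $x^{\rm I}$. Put

$$\theta=\frac{\varepsilon}{8vR},\quad\lambda=\frac{2v^2}{\varepsilon},\quad\eta=\frac1{2L},\quad\chi=1+\eta\lambda,$$

$$K=\Big\lceil\frac\ell\theta\Big\rceil,\quad n=\Big\lceil\frac{\ell}{\eta\lambda}\Big\rceil,\quad s^2=\min\Big\{v^2,\ \frac{L\theta\varepsilon}{10^4\ell}\Big\},\quad\omega_t=\frac{\chi^t}{\sum_{i<n}\chi^i}.$$

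Start from $y_0=z_0=x_{0,0}=x^{\rm I}$. For $k=0,\dots,K-1$:

1. Set the anchor $c_k=(1-\theta)y_k+\theta z_k$.
2. For $t=0,\dots,n-1$, let $\hat g_{k,t}$ average $b(s,Kn,\alpha/4)$ calls at $x_{k,t}$, and set
$$x_{k,t+1}=(x_{k,t}-\eta\hat g_{k,t}+\eta\lambda c_k)/\chi.$$
3. Set $y_{k+1}=\sum_{t<n}\omega_tx_{k,t+1}$, $\ z_{k+1}=\Pi_Z\big(z_k+(x_{k,n}-c_k)/\theta\big)$ and $x_{k+1,0}=x_{k,n}$.

Return $y_K$.

## 4 Main Results

**Theorem 1 (Lower bound).** Let $\varepsilon\le GR/8$, $R\ge72r$ and $\alpha\le1/32$.

(a) In every dimension $d\ge2$, each capped method makes, on some instance, an expected number of calls at least

$$c\,\frac Rr\Big(1+\frac{\sigma^2}{\Gamma^2-G^2}\ln\frac1\alpha\Big).$$

If $\Gamma^2\le\frac{17}{16}G^2$, the factor $R/r$ may be replaced by $Q$.

(b) In dimension one, the bound $c\,(R/r)(1+\sigma^2\Gamma^{-2}\ln(1/\alpha))$ holds. This remains true if the method need only succeed on $\mu$-strongly convex functions, for any given $\mu\le\min\{L_0/2,\,G/(2R)\}$.

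**Theorem 2 (Upper bound).** Let $0<\varepsilon<GR$ and $\alpha\in(0,1)$. In every dimension, the tethered method is capped and makes at most

$$C\,Q\,\frac{\sigma^2}{\Gamma^2-G^2}\ln\frac{eQ}{\alpha}+\widetilde O\Big(Q\Big(1+\frac{\sigma^2}{\Gamma^2}\Big)+\sqrt{\frac{L_0R^2}{\varepsilon}}+\frac{\sigma^2R^2}{\varepsilon^2}\Big)$$

calls. Here $\widetilde O$ hides a fixed power of $\ln(eQ\Gamma R/(\alpha\varepsilon))$.

**Corollary 1 (Complexity under a cap).** Assume the conditions of Theorem 1, $G\ge\Gamma/17$ and $4\varepsilon\le L_0R^2$. Up to factors polylogarithmic in $Q$, $\Gamma R/\varepsilon$, $1+L_1\Gamma/L_0$ and $1/\alpha$,

$$N^\star\asymp Q\Big(1+\frac{\sigma^2}{\Gamma^2-G^2}\Big)+\sqrt A+V.$$

If $\sigma>0$, $\alpha\le1/Q$ and $G$ is close enough to $\Gamma$, then $N^\star$ equals $Q\sigma^2\ln(1/\alpha)/(\Gamma^2-G^2)$ up to absolute constants.

**Remark 1 (How far ARC-SG can be improved).** Let $q\ge209$ and $G=L_0/L_1$. On the good event of Dvinskikh et al. (2026), their first phase stops at once, and their drift lemma keeps the certified caps below $5G$. Their Lemma 4 then bounds the gradient at every query by $6eG<17G$. So ARC-SG is capped with $\Gamma=17G$.

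For $\varepsilon\le GR/8$ and $\alpha\le1/32$, Theorem 1 gives $\Omega(q+qS\ln(1/\alpha))$ for every method with this property. Conversely, Theorem 2 gives $\widetilde O(q+qS+\sqrt A+V)$. The same bound holds for $G=4L_0/L_1$, so the tethered method can replace the second phase of ARC-SG.

At $\varepsilon=L_0R/(8L_1)$ we have $V=64S$, and the lower bound reads $\Omega(qV)$. Letting $\sigma$ grow shows that no method with this cap has complexity $\Phi(q)+\sqrt A+V$, up to logarithms of $q$ and $A$, for any function $\Phi$. Thus part (i) of their Open Problem 1 has a negative answer under the cap.

**Remark 2 (Monotonicity is impossible).** Let $\Gamma\downarrow G$ in Theorem 1(a), with $\sigma>0$ and its conditions in force. No method with a finite oracle budget can be accurate on this class while keeping all queried gradient norms at most the initial one.

**Remark 3 (Smooth objectives).** Take $L_1=0$, $G=8\varepsilon/R$, $\Gamma=2G$, $\varepsilon\le L_0R^2/1152$ and $\alpha\le1/32$. A method that never more than doubles the initial gradient norm needs $\Omega(L_0\sigma^2R^4/\varepsilon^3)$ calls in the worst case. The unrestricted accuracy exponent is $2$.

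**Proof ideas.** The reference objective is a long ramp of slope $G$. An accurate method must cross it, and at each point it must rule out a convex barrier just ahead. A head-on barrier changes the gradient by order $\Gamma$ before the cap is violated.

Now tilt the barrier so that it meets the path at an angle of order $\vartheta=\sqrt{\Gamma^2-G^2}/G$. It violates the cap after changing the gradient by only order $\vartheta G$. Its width shrinks by the factor $\vartheta$, but it is also crossed more slowly by the same factor. The number of tests is unchanged, and each costs $\vartheta^{-2}$ times more samples. Inequality (2) spends the slack $\Gamma^2-G^2$ in the same quadratic way, which is why the bounds meet.

## 5 Conclusion

Capping the queried gradients multiplies the number of steps along the path by the sample cost of one safety test. Up to logarithms, this is the only term that must be added to the classical accelerated stochastic rate.

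The lower bound concerns fresh gradient samples; it does not cover function values or repeated use of one sample. The method needs the problem parameters, and we have not optimized its logarithms. They become polynomial in $L_1R$ if the cap is exponentially large. For strongly convex objectives we prove only the lower bound.

## Appendix A. Proofs of the structural lemmas

### A.1 Proof of Lemma 1

The minimum defining $F(x)$ is attained at some $y$, because $f$ is bounded below. The function $F$ is convex, and $f^\star\le F\le f$. Optimality of $y$ gives $\|\nabla f(y)\|\le\gamma$, with equality if $y\ne x$.

Put $M=L_0+L_1\gamma$. For $\|h\|\le1/L_1$, integrating Assumption 2 gives

$$F(x+h)\le f(y+h)+\gamma\|x-y\|\le F(x)+\langle\nabla f(y),h\rangle+\tfrac M2\|h\|^2.$$

Since $F$ is convex, it is differentiable at $x$ with $\nabla F(x)=\nabla f(y)$. Adding the bounds for $h$ and $-h$ shows that the continuous function $\frac M2\|\cdot\|^2-F$ is locally midpoint convex, hence convex. So $F$ is $M$-smooth.

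If $\|\nabla F(x)\|<\gamma$, then $y=x$. If $\|\nabla f(x)\|\le\gamma$, then $y=x$ is optimal. ∎

### A.2 Proof of Lemma 2

Scale so that $L=1$. Put

$$g_t=\nabla F(x_t),\qquad y_t=x_t-g_t,\qquad h_t=F(x_t)-\tfrac12\|g_t\|^2.$$

The standard inequality $F(x_j)\ge F(x_i)+\langle g_i,x_j-x_i\rangle+\frac12\|g_j-g_i\|^2$ becomes

$$h_j\ge h_i+\langle g_i,y_j-y_i\rangle.\tag{5}$$

The update gives $u_t:=y_{t-1}-y_t=g_t+e_{t-1}$. For $t<T$, define

$$P_t=\frac{h_t-h_T}{T-t},\qquad m_t=\frac{y_t-y_T}{T-t},\qquad\phi_t=2P_t-\|m_t\|^2.$$

By (5), $P_t\le\langle g_t,m_t\rangle$ and $h_{t-1}-h_t\ge\langle g_t,u_t\rangle$. In particular,

$$\phi_{T-1}\ge2\langle g_T,u_T\rangle-\|u_T\|^2=\|g_T\|^2-\|e_{T-1}\|^2.$$

For $1\le t<T$, let $k=T-t+1$ and $w=m_t-u_t$. Then $m_{t-1}=m_t-w/k$, and

$$P_t-P_{t-1}=\frac{P_t-(h_{t-1}-h_t)}{k}\le\frac{\langle g_t,w\rangle}{k}.$$

Using $g_t-m_t=-e_{t-1}-w$, we obtain

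$$\phi_t-\phi_{t-1}\le\frac{2\langle g_t-m_t,w\rangle}{k}+\frac{\|w\|^2}{k^2}=-\frac{2\langle e_{t-1},w\rangle}{k}-\frac{2k-1}{k^2}\|w\|^2\le\frac{\|e_{T-k}\|^2}{2k-1}.$$

Summing gives $\|g_T\|^2\le\phi_0+\sum_{k\le T}\|e_{T-k}\|^2/(2k-1)$.

Finally, $\phi_0\le2\langle g_0,m_0\rangle-\|m_0\|^2\le\|g_0\|^2$. Also $\phi_0\le2P_0\le2(F(x_0)-\inf F)/T$, because $h_T\ge F(y_T)\ge\inf F$. ∎

The logarithmic growth allowed by (2) does occur. Take $F(x)=\frac12\sum_{j=1}^m2^{-j}(x^{(j)})^2$, $L=1$, $x_0=0$ and $T=2^{m+1}$. Let $e_{T-k}$ be the $j$th basis vector for $2^j\le k<2^{j+1}$, and zero otherwise. Every coordinate of $\nabla F(x_T)$ then has absolute value at least $(1-2^{-j})^{2^{j+1}}\ge1/16$.

## Appendix B. Proof of Theorem 1

The oracle adds independent $\mathcal N(0,\sigma^2/4)$ noise to the first $\min\{d,2\}$ coordinates. The exponential moment in Assumption 3 is then at most $2$.

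To check Assumption 2, it suffices that the local Lipschitz constant of $\nabla f$ at every $x$ be at most

$$\tfrac12\big(L_0+L_1\|\nabla f(x)\|\big).\tag{6}$$

This follows from Grönwall's inequality and the bound $e^{u/2}-1\le u$ on $[0,1]$.

### B.1 The method must cross a ramp

Take $\mu=0$ for part (a). For $0\le a\le3R/4$, define a $C^1$ function $p_a$ of one variable by

$$p_a'(t)=-G+\mu t\quad(t\le a),\qquad p_a''(t)=\tfrac12\big(L_0+L_1|p_a'(t)|\big)\quad(t>a).$$

It is $\mu$-strongly convex, satisfies (6), and has $p_a'(0)=-G$. Its derivative reaches $0$ before $a+2r$, and then needs a distance $2r$ to reach $\Gamma$. Hence its minimizer lies in $[0,R]$, and

$$p_a'(t)>\Gamma\qquad\text{for }t\ge a+4r.\tag{7}$$

We regard $p_a$ as a function of the first coordinate $x^{(1)}$. The reference objective is $f_\circ=p_{3R/4}$, and $\mathbb P_\circ$ is the law of the run on it. Let $U=\{x^{(1)}\le R/4\}$, and let $X$ be the first query outside $U$.

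**Lemma 3.** With $\mathbb P_\circ$-probability at least $1-2\alpha$, the query $X$ exists and $R/4<X^{(1)}<R/4+4r$.

*Proof.* We have $f_\circ'\le-G/2$ up to $3R/4$. So every $\varepsilon$-solution of $f_\circ$ has $x^{(1)}\ge3R/4-2\varepsilon/G\ge R/2$. By (7), every $\varepsilon$-solution of $p_{R/4}$ has $x^{(1)}\le R/4+4r+\varepsilon/\Gamma<R/2$.

Run the method on both functions with the same noise and the same internal randomness. With probability at least $1-2\alpha$ both runs succeed, and then their outputs differ. The two gradients agree on $U$, so $X$ exists and is common to both runs. It respects the cap for $p_{R/4}$, and (7) finishes the proof. ∎

### B.2 Counting barriers

**Lemma 4.** Let $f_0,\dots,f_{m-1}$ satisfy Assumptions 1, 2 and 4, and let $W_0,\dots,W_{m-1}$ be disjoint sets. Suppose that for every $j$:

1. If $x\in U$ and $\|\nabla f_j(x)\|\le\Gamma$, then $\|\nabla f_j(x)-\nabla f_\circ(x)\|\le\Delta\,\mathbf 1\{x\in W_j\}$.
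2. With $\mathbb P_\circ$-probability at least $\frac12-\alpha$, the query $X$ exists and $\|\nabla f_j(X)\|>\Gamma$.

Then the expected number of calls on $f_\circ$ is at least $\frac m{16}\big(1+\sigma^2\Delta^{-2}\ln\frac1\alpha\big)$.

*Proof.* Fix $j$, and let $\mathbb P_j$ be the law of the run on $f_j$. Stop the run when it terminates or selects a query that either leaves $U$ or violates the cap for $f_j$. That query is not answered.

Let $E_j$ be the event that the stopping query violates the cap for $f_j$. Let $N_j$ count the answered queries in $W_j$. Then $\mathbb P_\circ(E_j)\ge\frac12-\alpha$, while $\mathbb P_j(E_j)\le\alpha$ because the method is capped.

On $\{N_j=0\}$ the two stopped runs coincide. Therefore

$$\mathbb E_\circ N_j\ge\mathbb P_\circ(E_j)-\mathbb P_j(E_j)\ge\tfrac7{16}.$$

For $\sigma>0$, an answer in $W_j$ contributes at most $2\Delta^2/\sigma^2$ to the Kullback–Leibler divergence. Other answers contribute nothing. The chain rule and data processing give

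$$\frac{2\Delta^2}{\sigma^2}\,\mathbb E_\circ N_j\ge\mathbb P_\circ(E_j)\ln\frac1{\mathbb P_j(E_j)}-\ln2\ge\frac14\ln\frac1\alpha,$$

where we used $\alpha\le1/32$. Average the two bounds and sum over the disjoint sets $W_j$. ∎

### B.3 Head-on barriers

Let $m=\lfloor R/(16r)\rfloor$, $f_j=p_{4jr}$ and $W_j=\{4jr<x^{(1)}<4(j+1)r\}$. By (7), condition 1 holds with $\Delta=2\Gamma$. Condition 2 follows from (7) and Lemma 3.

Lemma 4 now proves part (b). It also proves part (a) when $\Gamma^2>\frac{17}{16}G^2$, since then $\Gamma^2\le17(\Gamma^2-G^2)$.

### B.4 Grazing barriers

Now assume that $\vartheta:=\sqrt{\Gamma^2-G^2}/G\le1/4$. Fix a sign $\pm$ such that the event of Lemma 3 holds together with $\pm X^{(2)}\ge0$ with probability at least $\frac12-\alpha$. Put $h=18\vartheta r_0$ and $m=\lfloor R/(72r_0)\rfloor$.

Define convex nondecreasing $C^1$ functions $H$ and $w$, both zero on $(-\infty,0]$, as follows.

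- $H''=(L_0+L_1H')/6$ until $H'$ reaches $G$, and $H'=G$ afterwards. In particular, $H'=G$ on $[6r,\infty)$.
- $w''=1/(6r_0)$ on $(0,h)$, and $w'=3\vartheta$ on $[h,\infty)$.

For $0\le j<m$, set

$$f_j(x)=H\Big(\frac R2-x^{(1)}+w\big(\vartheta x^{(1)}\pm x^{(2)}-jh\big)\Big),$$

$$W_j=\{jh<\vartheta x^{(1)}\pm x^{(2)}<(j+1)h\}.$$

*Membership in the class.* The function $f_j$ is convex and nonnegative. It vanishes at $(R/2,\mp\vartheta R/2)$, which has norm at most $R$. Its gradient is $H'u$, where $u=(-1+\vartheta w',\pm w')$ and

$$\tfrac{15}{16}\le\|u\|^2=1-2\vartheta w'+(1+\vartheta^2)w'^2\le\tfrac54.$$

At the origin the gradient is $(-G,0)$. Since $H'\le\Gamma$, we have $H'/r_0\le L_0+L_1H'$. The local Lipschitz constant of $\nabla f_j$ is therefore at most

$$\frac{L_0+L_1H'}{6}\|u\|^2+\frac{H'(1+\vartheta^2)}{6r_0}\le\frac{37}{96}(L_0+L_1H')\le\frac12\big(L_0+L_1\|\nabla f_j\|\big).$$

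This is (6).

*The barrier conditions.* Let $x^{(1)}<R/4+4r$. The argument of $H$ exceeds $6r$, so $H'=G$. There are three cases.

- If $\vartheta x^{(1)}\pm x^{(2)}\le jh$, then $\nabla f_j(x)=\nabla f_\circ(x)$.
- If $x\in W_j$, then $\|\nabla f_j(x)-\nabla f_\circ(x)\|^2\le9\vartheta^2(1+\vartheta^2)G^2\le10(\Gamma^2-G^2)$.
- Otherwise $w'=3\vartheta$, and $\|\nabla f_j(x)\|^2=G^2(1+3\vartheta^2+9\vartheta^4)>\Gamma^2$.

So condition 1 holds with $\Delta^2=10(\Gamma^2-G^2)$. On the event used to choose the sign, $\vartheta X^{(1)}\pm X^{(2)}>\vartheta R/4\ge mh$. This gives condition 2.

Since $m\ge Q/288\ge R/(288r)$, Lemma 4 completes the proof. ∎

## Appendix C. Proof of Theorem 2

The parameter choices give $v\ge\varepsilon/(17\ell R)$, $LR/\Gamma'\le2Q$ and $1\le LR^2/\varepsilon\le Q\Gamma R/\varepsilon$. Hence $J\le\ell$. If Phase II runs, then also

$$\eta\lambda\le1,\qquad2<\theta^{-1}\le2^{\ell/2},\qquad Kn\le32\ell^2LR/v,\qquad1+\ln(Kn)\le\ell.\tag{8}$$

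We work on the event that (4) holds in every stage of Phase I and in Phase II. It has probability at least $1-3\alpha/4$.

In each stage we fix the realized noise and analyze the same recursion for the envelope $F$ of Lemma 1. We take $\gamma=\Gamma_j$ in Phase I and $\gamma=\Gamma'$ in Phase II, and show that all iterates have $\|\nabla F\|<\gamma$. By Lemma 1 and induction, this recursion is then the actual run, and its queries respect the cap.

### C.1 Phase I

An exact gradient step on $F$ does not increase the distance to $x^\star$. Stage $j$ therefore increases that distance by at most $T_js_j/M_j\le129Rs_j/\Gamma_j$. These increases sum to less than $R$, so the distance stays below $2R$.

In stage $0$, (2) and (4) give $\|\nabla F\|^2\le G^2+s_0^2<\Gamma^2$ throughout. If stage $j\ge1$ starts with gradient norm at most $\Gamma_j/2$, they give $\|\nabla F\|<\Gamma_j$ throughout.

Stage $j$ starts with gap at most $2\Gamma_jR$. By (2), its last point satisfies

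$$\|\nabla F\|^2\le\frac{4M_j\Gamma_jR}{T_j}+s_j^2\le\frac{\Gamma_j^2}{16}.$$

This closes the induction. Thus $\|\nabla f(x^{\rm I})\|\le v$, $x^\star\in Z$ and $f(x^{\rm I})-f^\star\le2vR$. In particular, the early return is correct.

### C.2 Phase II respects the cap

Put $\delta=v/\lambda=4\theta R$ and $\varrho=1/(\chi^n-1)$. Since $\chi^n\ge2^{\eta\lambda n}\ge2^\ell$, we have $\varrho\le2^{1-\ell}$. The weights are $\omega_t=\eta\lambda\varrho\chi^t$.

Let $\pi_k$ minimize $F+\frac\lambda2\|\cdot-c_k\|^2$. We prove by induction on $k$ that

$$\|y_k-x^\star\|\le12R,\qquad\|x_{k,0}-c_k\|\le8\delta,\qquad\|c_{i+1}-\pi_i\|\le6\delta\quad(i<k).\tag{9}$$

These bounds hold at $k=0$.

The Moreau envelope $\min_y\{F(y)+\frac\lambda2\|y-\cdot\|^2\}$ is convex and $\lambda$-smooth. Its gradient at $c_i$ is $\lambda(c_i-\pi_i)$, and at $c_0$ its norm is at most $\|\nabla F(c_0)\|\le v$. By (9), the anchors perform gradient descent on this envelope with errors of norm at most $6v$. Lemma 2 and (8) give

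$$\|c_k-\pi_k\|\le\delta\sqrt{1+36\ell}\le7\sqrt\ell\,\delta.$$

Hence $\|x_{k,0}-\pi_k\|\le8\sqrt\ell\,\delta$.

The noiseless inner step fixes $\pi_k$ and is $\chi^{-1}$-Lipschitz. The noise has norm at most $v$, so

$$\|x_{k,t}-\pi_k\|\le8\sqrt\ell\,\delta\chi^{-t}+\delta.$$

We have $\sum_t\omega_t\chi^{-t-1}\le(\ell+1)2^{1-\ell}$ and $\ell\ge64$. So both $x_{k,n}$ and $y_{k+1}$ lie within $2\delta$ of $\pi_k$.

A proximal step does not increase the distance to $x^\star$, and $\|z_k-x^\star\|\le4R$. Therefore

$$\|y_{k+1}-x^\star\|\le\|c_k-x^\star\|+2\delta\le12(1-\theta)R+4\theta R+8\theta R=12R.$$

It follows that $\|c_{k+1}-y_{k+1}\|\le16\theta R=4\delta$. This proves (9) at $k+1$.

We have shown that

$$\|x_{k,t}-c_k\|\le(15\sqrt\ell+1)\delta\qquad\text{for all }k,t.\tag{10}$$

Now concatenate the inner loops. They form one gradient-descent trajectory on $F$ with step $1/(2L)$ and errors $\zeta_{k,t}+\lambda(x_{k,t+1}-c_k)$. By (10), these errors have norm at most $16\sqrt\ell\,v$. A second application of Lemma 2 gives

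$$\|\nabla F(x_{k,t})\|^2\le v^2+256\ell^2v^2<\Gamma'^2.$$

### C.3 Phase II is accurate

Suppress the index $k$. The point $x_{t+1}$ minimizes the $(\chi/\eta)$-strongly convex function

$$\langle\hat g_t,\cdot\rangle+\tfrac\lambda2\|\cdot-c\|^2+\tfrac1{2\eta}\|\cdot-x_t\|^2.$$

Smoothness and convexity give $F(x_{t+1})-F(u)\le\langle\nabla F(x_t),x_{t+1}-u\rangle+\frac L2\|x_{t+1}-x_t\|^2$. Combining these two facts with Young's inequality yields, for every $u$,

$$F(x_{t+1})-F(u)\le\frac\lambda2\|c-u\|^2+\frac{\|x_t-u\|^2-\chi\|x_{t+1}-u\|^2}{2\eta}+\eta\|\zeta_t\|^2-\langle\zeta_t,x_t-u\rangle.\tag{11}$$

We may replace $F$ by $f$ on the left, because $F(x_{t+1})=f(x_{t+1})$ and $F\le f$.

Take $u=u_k=(1-\theta)y_k+\theta x^\star$. Write $d_k=\|z_k-x^\star\|$ and $\Delta_k=f(y_k)-f^\star$. Then $\|c_k-u_k\|=\theta d_k\le\delta$, and the projection in step 3 gives $\|x_{k,n}-u_k\|\ge\theta d_{k+1}$. By (10), $\|x_{k,t}-u_k\|\le16\sqrt\ell\,\delta$.

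Average (11) with the weights $\omega_t$. Using convexity, $\varrho\chi^n\ge1$ and $\lambda\delta^2=\varepsilon/2$, we get

$$\Delta_{k+1}\le(1-\theta)\Delta_k+\frac{\lambda\theta^2}{2}(d_k^2-d_{k+1}^2)+64\ell\varrho\varepsilon+\eta s^2-\sum_t\omega_t\langle\zeta_{k,t},x_{k,t}-u_k\rangle.$$

Unroll this recursion with the increasing weights $a_k=(1-\theta)^{K-1-k}$. Summation by parts gives $\sum_ka_k(d_k^2-d_{k+1}^2)\le16R^2$. Hence

$$\Delta_K\le\Big(2vRe^{-\ell}+\frac{64\ell\varrho\varepsilon}{\theta}\Big)+\frac\varepsilon4+\frac{\eta s^2}{\theta}-\mathcal M,\qquad\mathcal M=\sum_{k,t}a_k\omega_t\langle\zeta_{k,t},x_{k,t}-u_k\rangle.$$

The bracket is at most $\varepsilon/4$ by (8). The choice of $s$ gives $\eta s^2/\theta\le\varepsilon/4$.

To bound $\mathcal M$, insert in each term the predictable indicator of $\|x_{k,t}-u_k\|\le16\sqrt\ell\,\delta$. This changes nothing on our event. We have $\sum a_k^2\le1/\theta$ and $\sum\omega_t^2\le\max_t\omega_t\le\lambda/L$. The squared scales of the increments therefore sum to at most $128\ell\varsigma^2\varepsilon/(L\theta)$, where $\varsigma^2\le s^2/(2\ln(4e/\alpha))$.

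Apply (3) with $a^2=3\ln(4/\alpha)$. Outside an event of probability $\alpha/4$,

$$\mathcal M^2\le\frac{512\,\ell\varepsilon s^2}{L\theta}\le\frac{\varepsilon^2}{16}.$$

So $\Delta_K\le\varepsilon$, and the run succeeds with probability at least $1-\alpha$.

### C.4 Cost accounting

Stage $0$ has at most $129Q$ steps. It costs the first term of Theorem 2 plus $O(Q)$.

Each later stage has $\Gamma_j\ge v$ and $T_j\le129LR/v$. Together with (8), this bounds all remaining calls by

$$\widetilde O\Big(\frac{LR}{v}\Big(1+\frac{\sigma^2}{v^2}+\frac{\sigma^2}{L\theta\varepsilon}\Big)\Big)=\widetilde O\Big(\frac{LR}{v}\Big(1+\frac{\sigma^2}{v^2}\Big)+V\Big).$$

If $v=\Gamma'/(17\ell)$, we use $LR/\Gamma'\le2Q$ and $\sigma^2/\Gamma'^2\le1+\sigma^2/\Gamma^2$.

If $v=\sqrt{L\varepsilon}$, then $v\ge\varepsilon/R$, so $LR\sigma^2/v^3\le V$. In this case the definition of $\Gamma'$ also gives

$$\frac{LR}{v}=\sqrt{\frac{LR^2}{\varepsilon}}\le\sqrt{2A+Q\sqrt V+Q}\le C(\sqrt A+Q+V).$$

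Both cases give the stated bound. ∎

## Appendix D. Proof of Corollary 1

The upper bound is Theorem 2. Theorem 1 and (1) give the first term of the lower bound. For the other two terms we use the classical smooth lower bounds for randomized methods, as stated by Rudomanov et al. (2026b, Theorems 4.1 and 4.2). For $\alpha\le1/4$ and $4\varepsilon\le L_0R^2$:

- $L_0$-smooth convex problems with exact gradients need $c\sqrt A-1$ calls in sufficiently high dimension.
- A pair of $L_0$-smooth convex functions of one variable with $|f'|\le6\varepsilon/(5R)$ needs $cV$ noisy calls.

The pair satisfies Assumption 4, so $N^\star\ge cV$.

On any $L_0$-smooth convex problem, exact gradient descent reaches gradient norm $G$ in $C(1+L_0R/G)$ steps without moving away from $x^\star$ (Nesterov, 2012). A capped method can then finish the problem. Hence

$$N^\star+C(1+L_0R/G)\ge c\sqrt A.$$

Since $G\ge\Gamma/17$ and $r\le\Gamma/L_0$, Theorem 1 gives $1+L_0R/G\le CR/r\le C'N^\star$. Thus $N^\star\ge c'\sqrt A$.

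For the last statement, only the first term of Theorem 2 depends on $G$, and it dominates as $G\uparrow\Gamma$. When $\alpha\le1/Q$, it matches Theorem 1(a) up to an absolute constant. ∎
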